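# Learning Constant Depth Circuits by Constant Depth Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier algorithm of Linial, Mansour, and Nisan learns a constant depth circuit, but it returns the sign of a real polynomial. We show that the hypothesis can itself be a constant depth circuit. For every $\delta>0$, polynomial size circuits of depth $d$ are learned from uniform examples, to any constant error, by AND/OR circuits of depth $O(d/\delta)$ in time $2^{2^{(\log n)^\delta}}=2^{n^{o(1)}}$.

The algorithm rests on a converse to the Fourier concentration of $AC^0$. A Boolean function whose power spectrum above level $t$ is at most $2\cdot2^{-t/\lambda}$ is approximated by a circuit of depth $O(1/\delta)$ and size $2^{2^{\lambda^\delta}}$, whatever the number of variables. This tradeoff is optimal up to the constant in the depth. The proof uses random walks on the cube that a constant depth circuit can follow.

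## 1. *Introduction*

Linial, Mansour, and Nisan [12] proved that the power spectrum of an $AC^0$ function decays rapidly, and deduced that $AC^0$ can be learned from uniform examples in quasi-polynomial time. Their hypothesis is the sign of a real polynomial with $n^{\mathrm{polylog}(n)}$ terms, and they count this use of real arithmetic among the key ideas of their work. We ask whether it can be removed from the hypothesis. Can a constant depth circuit be recovered, *as a constant depth circuit*, from its behavior on random inputs?

For depth two this was done by Verbeurgt [24]. For larger depth, later algorithms such as [4] and [10] still use threshold gates, and the obvious ways of avoiding them are exponential. One may search through all small circuits, or compress the truth table into a circuit of size $2^{n-n/\mathrm{polylog}(n)}$ [5]. Simulating a general threshold gate of quasi-polynomial fanin in constant depth costs more than $2^n$. We know of no earlier algorithm that produces a constant depth hypothesis in time $2^{n^{0.99}}$.

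The Fourier algorithm uses nothing about the circuit except the decay of its spectrum. This suggests asking whether the decay alone forces a function to be close to a shallow circuit. Converses of this kind have been sought since [2], and those with small size bounds were refuted in [18] and [20]. On the positive side, Friedgut's theorem [7] approximates a function of average sensitivity $\lambda$ by a DNF of size $2^{2^{O(\lambda)}}$. It has been extended to small sets [11] and, recently, to biased distributions [6, 14]. These bounds are all doubly exponential in $\lambda$, and say nothing once $\lambda$ exceeds $\log n$. A circuit of depth $d$ may have $\lambda\approx(\log n)^{d-1}$.

We show that a constant number of additional layers replaces $\lambda$ by an arbitrarily small power of $\lambda$. Let $s_f(x)$ be the number of neighbors of $x$ at which $f$ differs from $f(x)$. For an integer $L$, call a Boolean function $f$ on $n\le2^L$ variables *$L$-calm* if
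$$\Pr_x[s_f(x)>Lr^2]\le2^{-r}\qquad\text{for }r=1,\dots,L^9 .$$
Functions with exponentially decaying spectrum are calm. In particular, functions in $AC^0$ are $\mathrm{polylog}(n)$-calm.

**MAIN LEMMA.** *Fix $0<\delta\le1$, let $L$ be sufficiently large, and let $0<\epsilon\le1/2$. Every $L$-calm function $f$ agrees, on all but an $\epsilon$ fraction of the inputs, with a circuit of depth $O(1/\delta)$ and size*
$$2^{(1/\epsilon)^{L^\delta}} .$$
*A randomized algorithm with oracle access to $f$ finds such a circuit, with probability $9/10$, within the same bound on its running time.*

The first application answers our question. We run the Fourier algorithm with such high accuracy that its hypothesis is calm, and use this hypothesis as the oracle. For constant error, the outcome is a constant depth circuit of size $2^{n^{o(1)}}$. Such circuits are still too weak to compute majority or to approximate parity [9].

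The proof has three ingredients. First, to compute $f$ it suffices to list, at each point, a few directions that include the sensitive ones. Walk from $x$ toward a random string, refusing to move in the listed directions. The value of $f$ does not change, and there are few refusals. A circuit can therefore guess them, check them in parallel, and read the final value from a table.

Second, a similar walk turns a list of large configurations of sensitive edges into a list of smaller ones. The first list may be enormous. Whenever the walk meets an edge that it did not expect, it adds that edge to its configuration, and this divides the number of remaining candidates by a large factor.

Third, an enormous list leaves room for noise. From one round to the next, both the configurations and the noise grow by a factor $L^{\Theta(\delta)}$. After $O(1/\delta)$ rounds the noise erases the input, and a constant list will do.

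Our configurations are close to the sensitive trees of Gopalan et al. [8], and the counting of candidates is a relative of the halving algorithm [13]. Constrained random walks were used for learning DNF, in a different way, in [1].

We do not reach quasi-polynomial size, and the bound is trivial for inverse polynomial error. Size quasi-polynomial in $n$ cannot follow from the decay of the spectrum alone, as the first of the following corollaries shows.

1. For functions whose spectrum decays at rate $1/\lambda$, the worst-case size needed for approximation in a large constant depth $\Delta$ is $2^{2^{\lambda^{\Theta(1/\Delta)}}}$.
2. With membership queries, the learning phase can also be carried out by a constant depth circuit.

Section 2 fixes notation, and Section 3 proves the Main Lemma. Section 4 gives the learning algorithm, and Section 5 the corollaries.

## 2. *Notation*

2.1. FOURIER TRANSFORM AND NOISE. Boolean functions map $\{0,1\}^n$ to $\{0,1\}$ and are identified with sets. Addition on the cube is modulo 2, $e_j$ is the $j$th unit vector, and $\mu$ is the uniform measure. We say that $f$ has *$\lambda$-decaying spectrum*, where $\lambda\ge1$, if $F=(-1)^f$ satisfies
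$$\sum_{|S|>t}\hat F(S)^2\le2\cdot2^{-t/\lambda}\qquad\text{for all }t\ge0 .$$

Let $T_tg(x)=E\,g(x+\xi)$, where the bits of $\xi$ are independent and equal 1 with probability $(1-e^{-t})/2$. The operators $T_t$ are symmetric and form a semigroup with generator $\mathcal Lg(x)=\frac12\sum_i(g(x+e_i)-g(x))$; see [17]. For $g\ge0$, comparing the probabilities of the values of $\xi$ gives
$$T_tg(x+e_j)\le(1+2/t)\,T_tg(x),\qquad T_tg(x)\le(1+e^{-t})^n\,Eg. \tag{1}$$

2.2. CIRCUITS. Circuits have AND and OR gates of unbounded fanin, and negations are free. We use approximate counting [22] in the following form. There is a constant depth circuit, constructible in time $2^{\mathrm{polylog}(N)}$, which on $N$ bits containing $a$ ones outputs an integer $\tilde a$ with $a\le\tilde a\le4a$.

2.3. GUARDED WALKS. Let $R=2Ln$. A *schedule* is a sequence of $R$ independent uniform pairs $(i_r,y_r)\in[n]\times\{0,1\}$. It is *complete* if every coordinate occurs in it. This fails with probability at most $ne^{-2L}\le e^{-L}$.

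Let $G_1,\dots,G_R$ be sets of edges of the cube, called *guards*. The set $G_r$ may depend on $i_1,\dots,i_{r-1}$, but not on the starting point or on the bits $y_1,\dots,y_R$. The *guarded walk* from $x$ starts at $w_0=x$. Step $r$ *proposes* the edge $\{w_{r-1},w_{r-1}+e_{i_r}\}$. If this edge is in $G_r$, the step is *blocked* and $w_r=w_{r-1}$. Otherwise $w_r$ is obtained from $w_{r-1}$ by setting coordinate $i_r$ to $y_r$.

2.4. TABLES. A *$\theta$-table* for a function $u$ is a Boolean function that is 1 where $u\ge\theta$ and 0 where $u<\theta/20$. Each value $u(w)$ that we need will be the mean of a bit that we can sample. An entry of the table is then found, with failure probability $\gamma$, from $O(\theta^{-1}\log(1/\gamma))$ samples.

## 3. *Main Lemma*

We use the Fourier concentration theorem of [12] in its sharp form. It will be applied both to the circuit being learned and to the circuits that we build.

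**LEMMA 1 (TAL [23]).** *A circuit of depth $d\ge2$ and size $M\ge2$ has $\lambda$-decaying spectrum with $\lambda=O(\log M)^{d-1}$.*

The next lemma passes from the spectrum to sensitivity. The first half of its proof is from [23].

**LEMMA 2.** *If $f$ has $\lambda$-decaying spectrum, then $\Pr[s_f(x)>128\lambda r^2]\le2^{-r}$ for every integer $r\ge1$.*

PROOF. Integrating the tail bound gives $\sum_S\binom{|S|}k\hat F(S)^2\le2(2\lambda)^k$. Let $\rho$ be a random restriction that leaves each variable free with probability $p=1/(32\lambda)$. The expected Fourier weight of $F_\rho$ on level $k$ is at most $2(2\lambda p)^k$. The coefficients of a $\pm1$-valued function of degree $k\ge1$ are multiples of $2^{1-k}$ [17]. Hence
$$\Pr[\deg F_\rho=k]\le4^k\cdot2(2\lambda p)^k=2\cdot4^{-k},$$
and $\Pr[\deg F_\rho>r]\le4^{-r}$.

Generate $\rho$ by choosing a uniform $x$ and then the free variables. If $s_f(x)>128\lambda r^2$, the number of free variables that are sensitive at $x$ is binomial with mean above $4r^2$. It then exceeds $2r^2$ with probability at least $1/2$. A Boolean function of degree $r$ has sensitivity at most $2r^2$ at every point [16]. The probability in question is therefore at most $2\cdot4^{-r}\le2^{-r}$. □

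We need two general facts about reversible chains. The first is a form of the path counting inequality of Blakley and Roy [3].

**LEMMA 3.** *Let $g$ be Boolean, let $0<\theta,\gamma\le1$, and let $C$ be odd. The set*
$$X=\{x:\ T_tg(x)\ge\theta,\ \ T_{Ct}g(x)<(\theta\gamma/4)^C\}$$
*has measure at most $\gamma\,Eg$.*

PROOF. Suppose $\mu(X)>\gamma Eg$. Start with $X'=X$ and $Y'=g^{-1}(1)$, so that $\langle1_{X'},T_t1_{Y'}\rangle\ge\theta\mu(X)$. As long as possible, delete a point $x\in X'$ with $T_t1_{Y'}(x)<\theta\gamma/4$, or a point $z\in Y'$ with $T_t1_{X'}(z)<\theta\gamma/4$. In all, the inner product decreases by at most $(\theta\gamma/4)(\mu(X)+Eg)\le\theta\mu(X)/2$. So $X'$ is not empty at the end.

At that point $T_t1_{Y'}\ge(\theta\gamma/4)1_{X'}$ and $T_t1_{X'}\ge(\theta\gamma/4)1_{Y'}$. Applying these alternately gives $T_{Ct}g\ge(\theta\gamma/4)^C$ on $X'$, a contradiction. □

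The second says that small steps cannot add up to a large drift. It uses the forward and backward martingales of Lyons and Zheng [15].

**LEMMA 4.** *Let $Q$ be a symmetric stochastic matrix, and let $\varphi$ be a real function with $|\varphi(w)-\varphi(w')|\le\eta$ whenever $Q(w,w')>0$. Let $\Omega$ be a set of states $w$ satisfying $\sum_{w'}Q(w,w')(\varphi(w)-\varphi(w'))^2\le v$. If the chain starts at a uniform $w_0$ and $0<\beta\le1/\eta$, then*
$$\Pr[w_1,\dots,w_{h-1}\in\Omega\ \text{ and }\ \varphi(w_0)-\varphi(w_h)\ge a]\le\exp(1-\beta a+\beta^2vh).$$

PROOF. Put $\alpha_\pm(w)=\sum_{w'}Q(w,w')e^{\pm\beta(\varphi(w)-\varphi(w'))}$. Both are at most $e$. Since $\cosh z\le1+z^2$ for $|z|\le1$, on $\Omega$ we have $\sqrt{\alpha_+\alpha_-}\le(\alpha_++\alpha_-)/2\le e^{\beta^2v}$. Let
$$U=\frac{e^{\beta(\varphi(w_0)-\varphi(w_h))}}{\prod_{r=0}^{h-1}\alpha_+(w_r)},\qquad V=\frac{e^{\beta(\varphi(w_0)-\varphi(w_h))}}{\prod_{r=1}^{h}\alpha_-(w_r)} .$$
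Exposing the chain forward shows that $EU=1$, and exposing it backward shows that $EV=1$. Thus $E\sqrt{UV}\le1$. On the event in question, $\sqrt{UV}\ge\exp(\beta a-1-\beta^2vh)$. □

From now on $f$ is $L$-calm and $2^{-L}\le\epsilon\le1/2$. Let $D=\lceil6/\delta\rceil$, let $C$ be the least odd integer with $C\ge L^{5/D}$, and put
$$P=\max(L^{100},\lceil1/\epsilon\rceil),\qquad b=7C,\qquad m=P^{17b},\qquad\Lambda=L^9,$$
$$k_\ell=b^{\ell-1},\qquad t_\ell=C^{\ell-1}L^{-4}.$$
All estimates assume that $L$ is large in terms of $D$. In particular, $P\le2^L$, $k_{D+2}<L^7$, and $t_{D+1}\ge L$.

A *pattern* of length $k$ is a sequence $J=(a_1,j_1)\cdots(a_k,j_k)$ with $0\le a_h<h$ and $j_h\in[n]$. Its *vertices* are $v_0=0$ and $v_h=v_{a_h}+e_{j_h}$. Define
$$g_J(z)=1\iff f(z+v_h)\ne f(z+v_{a_h})\ \text{ for }h=1,\dots,k .$$
Thus $g_J(z)$ says that a certain connected set of edges through $z$ consists of sensitive edges. The *children* of $J$ are the patterns $J(a,j)$ of length $k+1$. There are at most $2^{2L^8}$ patterns of length less than $L^7$.

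**LEMMA 5.** *Let $k<L^7$ and $t\ge L^{-4}$, and write $u_J=T_tg_J$. Call $w$* regular *for $J$ if $\sum_{a,j}u_{J(a,j)}(w)\le2L^{26}u_J(w)$. The patterns of length $k$ satisfy:*

(a) $\sum_{|J|=k}Eg_J\le P^k$.

(b) $|u_J(w)-u_J(w+e_j)|\le3L^4\sum_au_{J(a,j)}(w)$ *for all $w$ and $j$.*

(c) *For $\theta>0$, the irregular points with $u_J\ge\theta$ have measure at most $n2^{-\Lambda}/\theta$.*

PROOF. The set $H=\{s_f>L^{19}\}$ has measure at most $2^{-\Lambda}$. We have
$$\sum_{a,j}g_{J(a,j)}(z)=g_J(z)\sum_as_f(z+v_a)\le L^{26}g_J(z)+n\sum_a1_H(z+v_a), \tag{2}$$
and the last term has mean at most $nL^72^{-\Lambda}$. Summed over all $J$, these means total less than 1. So (a) follows by induction on $k$. For (c), apply $T_t$ to (2) and use Markov's inequality on the last term.

If $g_J(z)\ne g_J(z+e_j)$, then $f(z+v_a)\ne f(z+v_a+e_j)$ for some $a$. Hence
$$|g_J(z)-g_J(z+e_j)|\le\sum_a\big(g_{J(a,j)}(z)+g_{J(a,j)}(z+e_j)\big).$$
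Applying $T_t$ and (1) gives (b). □

Guarded walks preserve the measure, and are easy to follow when they are seldom blocked.

**LEMMA 6.** (a) *If $x$ and the schedule are random, then every $w_r$ is uniform, even conditioned on $i_1,\dots,i_R$.*

(b) *Fix a complete schedule. Suppose that each predicate "$\{w,w+e_{i_r}\}\in G_r$" has a circuit of depth $d$ and size $M$. Let $Y$ be any Boolean function. Then the predicate "the walk from $x$ has at most $B$ blocked steps and $Y(w_R)=1$" has a circuit of depth $d+2$ and size $(2R+2)^{B+1}M$. The circuit is built from at most $(2R+2)^B$ values of $Y$.*

PROOF. Given $i_1,\dots,i_R$, step $r$ acts separately on each edge in direction $i_r$. It either fixes both endpoints or moves to a uniform endpoint. This proves (a).

For (b), fix a set $\Sigma$ of at most $B$ steps, and perform exactly the steps outside $\Sigma$. Every coordinate of every resulting state is a constant or a bit of $x$. By induction on $r$, $\Sigma$ is the true set of blocked steps if and only if, for each $r$, the edge proposed from the resulting state lies in $G_r$ exactly when $r\in\Sigma$. This is an AND of $R$ of the given circuits or their negations.

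Since the schedule is complete, the final state contains at most $B$ bits of $x$. Take the OR over $\Sigma$ and over the values of these bits for which $Y$ is 1. □

We can now define the lists. For $1\le\ell\le D+1$ and $|J|=k_\ell$, let
$$A_J=\{x:\ T_{t_\ell}g_J(x)\ge P^{-k_{\ell+1}}\}.$$
A *cover of level $\ell$* is a family of circuits $Z_J$, $|J|=k_\ell$, such that
$$\sum_J\mu(A_J\setminus Z_J)\le P^{-2k_\ell},\qquad\sum_J\mu(Z_J)\le P^{7k_{\ell+1}} . \tag{3}$$
The second sum is the average length of the list $\{J:Z_J(x)=1\}$. The following lemma is the heart of the proof.

**LEMMA 7.** *Let $1\le\ell\le D$. Suppose we are given a cover of level $\ell+1$ by circuits of depth $d\ge2$ and size $2^W$, where $W\ge m$. Then, with probability $1-O(1/L)$, we can construct a cover of level $\ell$ of depth $d+O(1)$. Its size and the running time are $2^{W^{O(d)}}$.*

PROOF. Write $k=k_\ell$, $K=k_{\ell+1}$, $K'=k_{\ell+2}$, and $p=K-k$. Put $\theta=P^{-3K}$, and let $u_I=T_{t_\ell}g_I$ for patterns $I$ of every length.

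For $|I|=K$, let $E_I=\{u_I\ge\theta\}\setminus Z_I$. Apply Lemma 3 with $\gamma=\theta$. Since $(\theta^2/4)^C\ge P^{-7KC}=P^{-K'}$, it gives $\mu(\{u_I\ge\theta\}\setminus A_I)\le\theta Eg_I$. By Lemma 5(a) and (3),
$$\sum_{|I|=K}\mu(E_I)\le2P^{-2K}. \tag{4}$$

*The guards.* For $k\le|I|\le K$, let $N_I(w)$ be the number of patterns $I'$ of length $K$ that extend $I$ and have $Z_{I'}(w)=1$. Let $\tilde N_I(w)$ be its approximate count. For $|I|<K$, put
$$\mathrm{List}_I(w)=\{j:\ \tilde N_{I(a,j)}(w)>\tilde N_I(w)/m\text{ for some }a\}.$$
Since $\sum_{a,j}\tilde N_{I(a,j)}\le4N_I\le4\tilde N_I$, this set has at most $4m$ elements. Call $(\tilde N_I(w),\mathrm{List}_I(w))$ the *signature* of $w$.

Let $G_I$ consist of the edges $\{w,w+e_j\}$ whose endpoints have different signatures, together with those for which $j\in\mathrm{List}_I(w)$. For $|I|=K$, let $G_I$ be empty. Membership in $G_I$ is computed in depth $d+O(1)$ and size $2^{W^{O(1)}}$. The same is true of the set of points with any given signature.

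There are at most $2^\Lambda(n+1)^{4m}$ signatures. Apply Lemmas 1 and 2 to each of the corresponding sets, with $r=2\Lambda+4m(L+1)$. A union bound gives a number $\Gamma=W^{O(d)}$ such that
$$\mu\{w:\ w\text{ lies on more than }\Gamma\text{ edges of }G_I\}\le2^{-\Lambda}. \tag{5}$$
Put $B=12L\Gamma+\Lambda$.

*The circuits.* Let $|J|=k$. A *plan* consists of $q\le p$ *marked* steps $r_1<\dots<r_q$ and indices $a_1,\dots,a_q$, where $0\le a_h<k+h$. Given a schedule, the plan defines a guarded walk together with a *current pattern*, which is initially $J$.

- At the marked step $r_h$, all edges are guarded, and the current pattern $I$ is replaced by $I(a_h,i_{r_h})$.
- At an unmarked step, the guard is $G_I$ for the current pattern $I$.

Choose one random schedule, and let $Y_I$ be a $\theta$-table for $u_I$. Define $Z_J(x)=1$ if, for some plan, the walk from $x$ has at most $B+p$ blocked steps and its final pattern $I$ satisfies $Y_I(w_R)=1$.

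There are $2^{O(L^8)}$ pairs consisting of a pattern $J$ and a plan. If the schedule is complete, Lemma 6(b) gives the asserted depth, size, and time. We take enough samples that all table entries used are correct with probability $1-1/L$. The estimates below hold simultaneously for all correct tables. It remains to check (3).

*The lists are short.* Fix the set of marked steps. As $J$ and the indices vary, each pattern $I$ of length $k+q$ arises once as the final pattern, with probability $n^{-q}$. Given that it does, Lemma 6(a) and Markov's inequality bound the probability of $u_I(w_R)\ge\theta/20$ by $20Eg_I/\theta$. Therefore
$$E\sum_J\mu(Z_J)\le\sum_{q\le p}\binom Rqn^{-q}\cdot\frac{20}\theta P^{k+q}\le20(p+1)(2L)^pP^{4K}\le P^{5K}.$$
So the second inequality of (3) fails with probability at most $1/P$.

*Faulty walks are rare.* Let $\eta=L^{-66}$. If $g_I\not\equiv0$, then $u_I$ is positive everywhere. Call an edge *steep* for $I$ if $\ln u_I$ changes by more than $\eta$ along it. If $\{w,w+e_j\}$ is steep, then $|u_I(w)-u_I(w+e_j)|\ge\eta u_I(w)/2$. Lemma 5(b) then gives an index $a$ with
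$$u_{I(a,j)}(w)\ge u_I(w)/P. \tag{6}$$

A *stage* of a walk is a maximal interval of time with the same current pattern. Call the walk *faulty* if one of the following happens, where $I$ is the current pattern.

- (F1) Some state lies on more than $\Gamma$ edges of $G_I$, or is irregular for $I$ and has $u_I\ge\theta$.
- (F2) More than $B$ unmarked steps are blocked at states that lie on at most $\Gamma$ edges of $G_I$.
- (F3) Some stage begins at time $r$ and contains a time $r'$ with $u_I(w_{r'})<u_I(w_r)/2$, although $w_r,\dots,w_{r'-1}$ are regular and none of the steps $r+1,\dots,r'$ proposes a steep edge outside $G_I$.

Fix $J$ and a plan, and let $x$ and the schedule be random. By Lemma 6(a), Lemma 5(c), and (5), event (F1) has probability at most $(R+1)(1+n/\theta)2^{-\Lambda}$. Given the past, a step contributes to (F2) with probability at most $\Gamma/n$. So (F2) has probability at most $\binom RB(\Gamma/n)^B\le2^{-B}\le2^{-\Lambda}$.

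For (F3), fix $r$ and $r'$ and condition on $i_1,\dots,i_r$. This determines $I$ and leaves $w_r$ uniform. On the event in question, the walk from time $r$ to time $r'$ coincides with the walk guarded by $G_I$ together with all steep edges. The latter is a symmetric chain whose steps change $\varphi=\ln u_I$ by at most $\eta$. By Lemma 5(b), the expected squared change at a regular state $w$ is at most
$$\frac\eta{2n}\sum_j\frac{2|u_I(w)-u_I(w+e_j)|}{u_I(w)}\le\frac{6\eta L^{30}}n .$$
Lemma 4 with $\beta=L^{33}$ bounds the probability by $\exp(1-L^{33}\ln2+12L^{31})\le2^{-\Lambda}$.

Now sum over $r$, $r'$, all $J$, and all plans. The probabilities of being faulty total at most $2^{O(L^8)-\Lambda}\le P^{-K'}$.

*The lists miss little.* Given $x\in A_J$ and a schedule, build a plan as the walk proceeds. Whenever a step proposes an edge that is steep for the current pattern $I$ and is not in $G_I$, mark this step and choose its index by (6). Stop marking after $p$ marks. Suppose that:

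1. the resulting walk is not faulty;
2. $N_J(x)\le P^{8K'}$;
3. if there is a $p$th mark, the state and the new pattern $I$ at that mark satisfy $w\notin E_I$.

We claim that $Z_J(x)=1$.

Initially $u_J(x)\ge P^{-K}$. Suppose that the stage following $q<p$ marks begins with $u_I\ge P^{-K}(2P)^{-q}$, a number larger than $2\theta$. Then $u_I$ never falls below half of its initial value during this stage. Indeed, the states before the first such fall would be regular, since (F1) does not occur, and so (F3) would occur. By (6), the next stage begins with $u_I\ge P^{-K}(2P)^{-q-1}$. Hence $u_I\ge\theta$ up to and including the $p$th mark, or up to the end if there is no such mark.

During a stage the signature is constant, and so is $\tilde N_I$. At a mark, the proposed direction is not in $\mathrm{List}_I(w)$, so passing to the child divides the approximate count by at least $m$. Since $p\ge K/2$, after $p$ marks we would have
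$$\tilde N_I(w)\le4P^{8K'}m^{-p}\le4P^{-K'/2}<1 .$$
This says that $Z_I(w)=0$, while $u_I(w)\ge\theta$, contrary to assumption 3. So there are fewer than $p$ marks, and the walk ends with $u_I(w_R)\ge\theta$. As neither (F1) nor (F2) occurs, at most $B+p$ steps are blocked. This proves the claim.

We sum over $J$ the probabilities that the three assumptions fail. The first contributes at most $P^{-K'}$, by the union bound over all plans. The second contributes at most $P^{-K'}$, because $\sum_JEN_J\le P^{7K'}$. For the third, sum over all plans with $p$ marks, as in the bound on the length of the lists. By Lemma 6(a) and (4), it contributes at most
$$\binom Rpn^{-p}\sum_{|I|=K}\mu(E_I)\le2(2L)^pP^{-2K}.$$
Altogether $E\sum_J\mu(A_J\setminus Z_J)\le P^{-K}$. The first inequality of (3) thus fails with probability at most $P^{2k-K}\le1/P$. □

It remains to start the recursion, and to pass from the last cover to $f$.

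**LEMMA 8 (MAIN LEMMA).** *Let $f$ be $L$-calm, with $L$ sufficiently large in terms of $\delta$, and let $0<\epsilon\le1/2$. With oracle access to $f$, a circuit of depth $O(1/\delta)$ that differs from $f$ on at most an $\epsilon$ fraction of the inputs can be found with probability $9/10$. Its size and the running time are at most $2^{(1/\epsilon)^{L^\delta}}$.*

PROOF. If $\epsilon<2^{-L}$, the bound exceeds $2^{4^L}$, and we may write the truth table as a DNF. So assume $\epsilon\ge2^{-L}$.

At level $D+1$, let $\theta=P^{-k_{D+2}}/3$. Since $t_{D+1}\ge\ln n$, (1) shows that $A_J$ is empty unless $Eg_J\ge\theta$. Let $Z_J$ be the constant given by a $\theta$-table for the numbers $Eg_J$. By Lemma 5(a), this is a cover. Apply Lemma 7 $D$ times. We obtain a cover of level 1 of depth $O(D)$ and size $2^W$, where $W=m^{O_D(1)}$.

The patterns of length 1 correspond to the coordinates, and $g_j(x)=1$ means that $f(x)\ne f(x+e_j)$. We first show that $A_j$ contains almost all such $x$. The set $H=\{s_f>36L^3\}$ has measure at most $2^{-6L}$, and
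$$|\mathcal Lg_j(z)|\le\tfrac12\big(s_f(z)+s_f(z+e_j)\big)\le36L^3+\tfrac n2\big(1_H(z)+1_H(z+e_j)\big).$$
Integrating up to time $t_1=L^{-4}$ gives $|T_{t_1}g_j-g_j|\le36/L+\zeta_j$, where $\zeta_j\ge0$ and $E\zeta_j\le n2^{-6L}$. If $g_j(x)=1$ and $x\notin A_j$, then $\zeta_j(x)\ge1/4$. With (3), we get
$$\sum_j\mu(g_j\setminus Z_j)\le4n^22^{-6L}+P^{-2}\le2P^{-2},\qquad\sum_j\mu(Z_j)\le P^{7b}.$$

Take a new schedule. At every step, guard the edges $\{w,w+e_j\}$ that have an endpoint in $Z_j$. Let $h(x)=f(w_R)$ if at most $m$ steps are blocked, and let $h(x)=0$ otherwise. If the schedule is complete, Lemma 6(b) gives a circuit for $h$ of depth $O(D)$ and size $2^{m^{O_D(1)}}$.

By Lemma 6(a), the expected number of blocked steps is at most $4LP^{7b}$. The probability that some step proposes an unguarded sensitive edge is at most $4LP^{-2}$. If no step does, then $f(w_R)=f(x)$. So the expected error of $h$ is at most $4LP^{7b}/m+4LP^{-2}\le5LP^{-2}$. The error exceeds $1/P\le\epsilon$ with probability at most $5L/P$.

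The total failure probability is $O(D/L)$. Finally, $\log m=O(L^{5/D}\log L\,\log(1/\epsilon))$ and $5/D<\delta$, which gives the bound on size and time. □

## 4. *Learning by Constant Depth Circuits*

The learner receives pairs $(x,f(x))$ with $x$ uniform, where $f$ has an unknown circuit of depth $d\ge2$ and size $M$. It makes no queries. Fix $d$ and $0<\delta\le1$, and put $L=\lceil(\log nM)^d\rceil$.

4.1. LEARNING PHASE. Run the algorithm of [12] with error $\gamma=\min(\epsilon/2,\,2^{-2L^9})$ and confidence $9/10$. This takes time $2^{\mathrm{poly}(L,\log(1/\epsilon))}$. It yields a Boolean function $\tilde f$ that can be evaluated within the same time. Then run the algorithm of the Main Lemma on $\tilde f$, with parameters $\epsilon/2$ and $\delta/(2d)$.

4.2. PREDICTION PHASE. Evaluate the resulting circuit.

**THEOREM 1.** *Let $0<\epsilon\le1/2$, and let $nM$ be sufficiently large. With probability at least $4/5$, the algorithm outputs a circuit of depth $O(d/\delta)$ that differs from $f$ on at most an $\epsilon$ fraction of the inputs. The size of the circuit and the running time are at most*
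$$2^{(1/\epsilon)^{(\log nM)^\delta}} .$$

PROOF. Suppose that $\tilde f$ has error at most $\gamma$. By Lemma 1, $f$ has $\lambda$-decaying spectrum with $512\lambda\le L$. Since $(r+1)^2\le4r^2$, Lemma 2 gives $\Pr[s_f>Lr^2]\le2^{-r-1}$.

We have $s_{\tilde f}(x)=s_f(x)$ unless the two functions differ at $x$ or at one of its neighbors. This happens with probability at most $(n+1)\gamma\le2^{-L^9-1}$. Hence $\tilde f$ is $L$-calm, and the Main Lemma applies. The total error is at most $\gamma+\epsilon/2\le\epsilon$. The logarithm of the running time is $(2/\epsilon)^{O((\log nM)^{\delta/2})}$, which is within the stated bound. □

For polynomial $M$, the time is $2^{n^{o(1)}}$ whenever $\epsilon\ge2^{-(\log n)^c}$ with $c<1-\delta$.

## 5. *Further Corollaries*

5.1. THE CONVERSE OF FOURIER CONCENTRATION. The dependence on the number of variables can be removed.

**LEMMA 9.** *Fix $0<\delta\le1$, let $0<\epsilon\le1/2$, and let $\lambda/\epsilon$ be sufficiently large. Every Boolean function with $\lambda$-decaying spectrum is $\epsilon$-close to a circuit of depth $O(1/\delta)$ and size $2^{2^{(\lambda/\epsilon)^\delta}}$.*

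PROOF. The average sensitivity of $f$ is $\sum_S|S|\hat F(S)^2\le3\lambda$. By Friedgut's theorem [7], $f$ is $\epsilon/8$-close to a function of $2^{O(\lambda/\epsilon)}$ variables. Fix the other variables at random, obtaining $f_\rho$. The expected distance between $f$ and $f_\rho$ is at most $\epsilon/4$, so with probability at least $1/2$ it is at most $\epsilon/2$.

By Lemma 2, $E_\rho\Pr[s_{f_\rho}>2048\lambda r^2]\le2^{-4r}$. The chance that the inner probability exceeds $2^{-r}$ for some $r$ is at most $\sum_{r\ge1}8^{-r}=1/7$. So some $f_\rho$ is both $\epsilon/2$-close to $f$ and $L$-calm, with $L=\Theta(\lambda/\epsilon)$. Apply the Main Lemma to it with $\epsilon/2$ and $\delta/2$. □

The two exponentials and the form of the exponent are necessary. Rossman, Servedio, and Tan [20] give, for each fixed $\Delta$ and infinitely many $n$, a read-once formula of depth $\Delta+1$ on $n$ variables with the following property. Every circuit of depth $\Delta$ and size $2^{n^{1/(6\Delta)}}$ agrees with it on at most a $1/2+o(1)$ fraction of the inputs. By Lemma 1, this formula has $\lambda$-decaying spectrum with $\lambda=O(\log n)^\Delta$. Together with Lemma 9 this proves:

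**THEOREM 2.** *Let $M_\Delta(\lambda)$ be the least size in which circuits of depth $\Delta$ approximate, with error $1/10$, all Boolean functions with $\lambda$-decaying spectrum. There are absolute constants $c_1,c_2>0$ such that, for every fixed $\Delta\ge c_2$ and all sufficiently large $\lambda$,*
$$\lambda^{c_1/\Delta}\le\log\log M_\Delta(\lambda)\le\lambda^{c_2/\Delta}.$$

5.2. LEARNING WITHOUT REAL ARITHMETIC. In Theorem 1, real arithmetic survives in the learning phase. Membership queries remove it there as well.

**LEMMA 10.** *With the parameters of the Main Lemma, there is a distribution over lists of points $z_1,z_2,\dots$ and circuits $\mathcal C$, of depth $O(1/\delta)$ and size $2^{(1/\epsilon)^{L^\delta}}$, with the following property. For every $L$-calm $f$ on $n$ variables, with probability $9/10$, the function $x\mapsto\mathcal C(x,f(z_1),f(z_2),\dots)$ is $\epsilon$-close to $f$.*

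PROOF. In Lemma 6(b), keep all the AND gates and give each of them its value of $Y$ as an additional input. The wiring of the final circuit then depends only on the schedules. The function $f$ enters only through the values $f(w_R)$ of the last walk and through the table entries.

A table entry is decided from $N$ samples, each of which is a value of some $g_I$ at a point chosen independently of $f$. Each such value is a constant depth function of values of $f$. Except with probability $2^{-\Omega(\theta N)}$, at least $\theta N/2$ samples are 1 if the mean is at least $\theta$, and at most $\theta N/10$ are 1 if the mean is below $\theta/20$. Approximate counting distinguishes these cases. So all entries are computed in parallel by $O(1)$ additional layers. □

5.3. OPEN PROBLEMS. It remains open whether the size in Theorem 1 can be made quasi-polynomial. A proof would have to use more about the unknown circuit than the decay of its spectrum. Indeed, the formula of [20] on $2^{(\log n)^{1/\Delta}}$ of the $n$ variables has $O(\log n)$-decaying spectrum, and has no quasi-polynomial approximation of depth $\Delta$. We also do not know whether Lemma 9 holds when only the average sensitivity is bounded.

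## REFERENCES

1. ALMAN, J., NADIMPALLI, S., PATEL, S., AND SERVEDIO, R. A. DNF learning via locally mixing random walks. arXiv:2505.18839, 2025.
2. BENJAMINI, I., KALAI, G., AND SCHRAMM, O. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS 90* (1999), 5–43.
3. BLAKLEY, G. R., AND ROY, P. A Hölder type inequality for symmetric matrices with nonnegative entries. *Proc. Amer. Math. Soc. 16* (1965), 1244–1245.
4. CARMOSINO, M., IMPAGLIAZZO, R., KABANETS, V., AND KOLOKOLOVA, A. Learning algorithms from natural proofs. In *Proceedings of the 31st Computational Complexity Conference*, 2016.
5. CHEN, R., KABANETS, V., KOLOKOLOVA, A., SHALTIEL, R., AND ZUCKERMAN, D. Mining circuit lower bound proofs for meta-algorithms. *Comput. Complexity 24* (2015), 333–392.
6. FILMUS, Y., AND MINZER, D. (communicators). On the proof of Friedgut's DNF conjecture. arXiv:2611.40054, 2026.
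7. FRIEDGUT, E. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica 18* (1998), 27–35.
8. GOPALAN, P., SERVEDIO, R. A., TAL, A., AND WIGDERSON, A. Degree and sensitivity: Tails of two distributions. arXiv:1604.07432, 2016.
9. HÅSTAD, J. *Computational Limitations of Small-Depth Circuits*. MIT Press, Cambridge, Mass., 1987.
10. JACKSON, J., KLIVANS, A., AND SERVEDIO, R. A. Learnability beyond $AC^0$. In *Proceedings of the 34th ACM Symposium on Theory of Computing*, 2002.
11. KELLER, N., AND LIFSHITZ, N. Approximation of biased Boolean functions of small total influence by DNF's. arXiv:1703.10116, 2017.
12. LINIAL, N., MANSOUR, Y., AND NISAN, N. Constant depth circuits, Fourier transform, and learnability. *J. ACM 40* (1993), 607–620.
13. LITTLESTONE, N. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning 2* (1988), 285–318.
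14. LIU, C., AND MENG, B. Bounded relative boundary implies narrow DNF approximation. arXiv:2609.00240, 2026.
15. LYONS, T. J., AND ZHENG, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque 157–158* (1988), 249–271.
16. NISAN, N., AND SZEGEDY, M. On the degree of Boolean functions as real polynomials. *Comput. Complexity 4* (1994), 301–313.
17. O'DONNELL, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
18. O'DONNELL, R., AND WIMMER, K. Approximation by DNF: Examples and counterexamples. In *Proceedings of the 34th ICALP*, 2007.
19. SIPSER, M. A complexity theoretic approach to randomness. In *Proceedings of the 15th ACM Symposium on Theory of Computing*, 1983.
20. ROSSMAN, B., SERVEDIO, R. A., AND TAN, L.-Y. An average-case depth hierarchy theorem for Boolean circuits. arXiv:1504.03398, 2015.
21. AJTAI, M. Approximate counting with uniform constant-depth circuits. In *Advances in Computational Complexity Theory*, DIMACS Series 13, 1993, pp. 1–20.
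22. STOCKMEYER, L. The complexity of approximate counting. In *Proceedings of the 15th ACM Symposium on Theory of Computing*, 1983. See also [19] and [21].
23. TAL, A. Tight bounds on the Fourier spectrum of $AC^0$. In *Proceedings of the 32nd Computational Complexity Conference*, 2017.
24. VERBEURGT, K. Learning DNF under the uniform distribution in quasi-polynomial time. In *Proceedings of the 3rd Workshop on Computational Learning Theory*, 1990.
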